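# The Limits of Anytime Inference for Recursive Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probability model describes an infinite Bayesian network by finitely many rules. Pfeffer and Koller answer a query on such a model with nested probability intervals, the $n$-th of which uses $n$ levels of the network. In this paper, we determine which sequences of intervals can arise, provided that their limit has positive length. Up to a polynomial change of $n$ and an error of $2^{-n}$, they are exactly the nested sequences computable in polynomial space. One-class genetic models with rational (possibly zero) probabilities and no evidence already produce all of them. Consequently, the limiting bounds can be uncomputable, and convergence can be slower than any prescribed computable rate. The $n$-th bounds of every fixed knowledge base can be matched to within $2^{-n}$ in polynomial time if and only if E = ESPACE.

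## 1 Introduction

Relational languages make it easy to write down a probability model in which a variable has infinitely many ancestors. Pfeffer and Koller (2000) gave such *recursive* models a semantics and an anytime inference method. The method examines the first $n$ levels of the network and bounds the query over everything that could happen beyond them. They showed that these *$n$-th order bounds* converge to the best possible bounds (their Theorem 4.2). They also gave an algorithm, **ISVE**, that computes an $n$-th order approximation at a cost linear in $n$ (their Theorem 4.4), and proposed it both for point estimates and for bounds.

It is natural to ask how far these results can be pushed. Can the convergence theorem be given a rate, or a stopping rule? Can a fast algorithm return intervals as tight as the $n$-th order bounds?

Earlier work does not settle these questions. Decidability and uniqueness results for infinite networks restrict the dependencies (Jaeger 1998; Milch *et al.* 2005). A finite fragment with unconstrained roots is a credal network. Exact bounds for credal polytrees are NP-hard (Mauá *et al.* 2014), and there is a fully polynomial approximation scheme when treewidth and ranges are bounded (Mauá, de Campos, & Zaffalon 2011). Both results take the whole network as input, whereas our fragment has exponential size and repeats one fixed table. Lower bounds for relational languages (Jaeger 2015; Cozman & Mauá 2015) concern finite domains. The closest results in spirit concern two-dimensional lattices. The entropies of tiling systems are exactly the nonnegative upper semicomputable reals (Hochman & Meyerovitch 2010), and the digits of the energy density of one fixed Hamiltonian can be hard to compute (Aharonov & Irani 2022). Those constructions use the grid to hold a computation together. In a recursive model, separate branches never meet.

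In this paper, we characterize the whole sequence of bounds, and hence both its limit and its speed, whenever the limit is an interval of positive length. The bounds can always be approximated in polynomial space. Conversely, every such polynomial-space sequence of nested intervals is reproduced, at polynomially related speed, by a fixed model of the inheritance of a single gene. This answers the first question negatively, and makes the second equivalent to a collapse of complexity classes.

## 2 Recursive Models and Their Profiles

We use the basic language of (Pfeffer & Koller 2000). A *knowledge base* (KB) has finitely many classes and attributes. Following *complex attributes* from the top-level instance generates a tree of *entities*, whose root has depth 0. A *variable* is a finite-valued *simple attribute* of an entity. Its parents are named by attribute chains starting at that entity, and it has a conditional probability function (CPF). Dependencies are acyclic, and all CPFs in this paper are rational. A *query* asks for the probability of an assignment $\mathbf q$ given evidence $\mathbf e$, both involving finitely many variables. We assume that $\mathbf e$ has positive probability in some model of the KB.

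**Definition 2.1:** A *boundary of order $n$* is an assignment $y$ to all variables of entities of depth at least $n$. Drawing the remaining variables from their CPFs gives a distribution $\Pr_y$. The *$n$-th order bounds* are the endpoints of the smallest interval $I_n$ containing $\Pr_y(\mathbf q\mid\mathbf e)$ for all such $y$ with $\Pr_y(\mathbf e)>0$. ■

This agrees with Pfeffer and Koller's definition once $n$ exceeds the depth of the query. Each distribution of order $n+1$ is a mixture of distributions of order $n$, so the intervals are nested. For a binary query without evidence, their Theorem 4.2 says that $I_\infty=\bigcap_n I_n$ is the set of answers given by the models of the KB.

**Example 2.2:** A *pedigree KB* has one class, with complex attributes **Mother** and **Father** and two simple attributes. **Gene** has parents **Mother.Gene** and **Father.Gene**. **Phenotype** is binary and has parent **Gene**. Its query is always whether the top-level **Phenotype** equals 1, with no evidence. If **Gene** is a bit copied from the mother and **Phenotype** displays it, then $I_n=[0,1]$ for every $n$. Each maternal line then carries one free choice made by the boundary. ■

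**Definition 2.3:** A *profile* is a sequence $J_1\supseteq J_2\supseteq\cdots$ of nonempty closed subintervals of $[0,1]$. It is a *PSPACE profile* if the endpoints of $J_n$ are rationals that can be computed and written down in space polynomial in $n$. Let $J_n\pm\epsilon$ denote $J_n$ widened by $\epsilon$ at both ends. Profiles $I$ and $J$ are *equivalent* if there is a polynomial $p$ such that, for all $n$,
$$I_{p(n)}\subseteq J_n\pm2^{-n}\quad\text{and}\quad J_{p(n)}\subseteq I_n\pm2^{-n}.\qquad ■$$

Equivalent profiles have the same limit, and each achieves whatever the other does after a polynomial delay. We can now state our main result.

**Theorem 2.4:**

*(a) For every KB and query, with bounds $I$, there is a PSPACE profile $J$ such that $I_n\subseteq J_n\subseteq I_n\pm2^{-n}$ for all $n$.*

*(b) Let $J$ be a PSPACE profile whose limit has positive length. There are a pedigree KB with bounds $I$, a constant $n_0$ and a polynomial $p$ such that, for all $n$,*
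$$J_{n+n_0}\subseteq I_n\quad\text{and}\quad I_{p(n)}\subseteq J_n\pm2^{-n}.$$

*Hence a profile whose limit has positive length is equivalent to the bounds of some KB if and only if it is equivalent to a PSPACE profile.*

The length condition in (b) cannot be dropped. In a pedigree KB, the map from the gene distribution of two independent, identically distributed parents to that of their child has a fixed point, by Brouwer's theorem. Its coefficients are rational, so it has an algebraic fixed point. Thus $I_\infty$ contains an algebraic number, and cannot be a single transcendental point.

## 3 Inference in Polynomial Space

There are doubly exponentially many boundaries to consider. However, variable elimination never subtracts, so its messages can be rounded to a few significant bits. The approximation scheme of (Mauá, de Campos, & Zaffalon 2011) rests on the same observation.

**Proof of Theorem 2.4(a):** For an entity $v$, let $W_v$ consist of the variables in its subtree that occur in $\mathbf q$ or $\mathbf e$, or are parents of variables outside the subtree. The size of $W_v$ is bounded. Given a boundary of order $n$, the subtrees of the children of $v$ are independent. The distribution of $W_v$ is therefore a multilinear function of the corresponding distributions at the children. This function has nonnegative rational coefficients and comes from a finite list. At depth $n$, the distribution is an arbitrary point mass.

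Evaluate this recursion in floating point with $s$-bit mantissas. Zeros are computed exactly. Each monomial uses one entry from each child, so the accumulated error is a factor between $(1-2^{1-s})^{K}$ and $(1+2^{1-s})^{K}$, where $K=2^{O(n)}$ is the total number of roundings. Some $s=O(n)$ therefore gives $\Pr_y(\mathbf q\mid\mathbf e)$ to within $2^{-n-2}$. Nonzero entries are at least $2^{-2^{O(n)}}$, so exponents also have $O(n)$ bits.

To decide whether some boundary produces a given floating-point vector at $v$, enumerate the tuples of vectors at its children that would produce it, and test them recursively. This takes $O(n)$ bits on each of $n$ levels. We can thus find the least and greatest computed answers. Widen this interval by $2^{-n-2}$ and round outward to multiples of $2^{-n-2}$. Intersecting with $[0,1]$ and with the earlier intervals gives $J_n$. ■

## 4 Programming with a Pedigree

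For the converse, we regard the boundary as a player who tries to maximize the answer. We first introduce a more convenient setting for this player.

For an infinite sequence $w$ of vectors in $\{0,1\}^\ell$, let $\mathrm{val}(w)=\sum_{i\ge1}4^{-i}w_i$. We call the $\ell$ coordinates *tracks*, and pad finite words with zeros. If two sequences differ within the first $k$ positions, their values differ on some track by at least $\frac23 4^{-k}$.

A subset of $[0,1]^\ell$ is *regular* if it consists of the values of the infinite paths from a start state in a finite edge-labeled graph without dead ends. If $L$ is a nonempty regular language, the closure of $\mathrm{val}(L)$ is regular. To see this, take a deterministic automaton for $L0^*$ and delete the states from which acceptance is impossible.

**Definition 4.1:** A *tree system* consists of:

- An arity $d$ and a box $\mathcal B$ of real *state* vectors, with rational corners.
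- A finite set of *modes*, each with a regular set of *parameters* in $[0,1]^\ell$.
- An *update expression* for each mode, and a real-valued *output expression*.

An expression is a rational polynomial map in the states of $d$ children and in finitely many scalar *slots*. It is affine in each child's state and in each slot separately. Each slot is assigned a coordinate of the parameter of one child or, in an update, of the node itself. Update expressions must take values in $\mathcal B$ whenever the states lie in $\mathcal B$ and the slots lie anywhere in $[0,1]$.

A *play of height $n$* on the $d$-ary tree of depth $n$ gives each non-root node a mode and a parameter of that mode, and gives each leaf a state. The update expressions determine the other non-root states, and the output expression is evaluated at the root. ■

Several slots may be assigned the same coordinate. A squared difference of two coordinates is therefore available as $(t_1-t_2)(t_3-t_4)$.

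**Lemma 4.2:** *Take two tree systems whose output expressions lie in $[0,1]$ for all states and slot values. Let $T_n$ be the smallest interval containing the outputs of their plays of height $n$. There are a pedigree KB and a constant $c$ with $T_n\subseteq I_n$ and $I_{cn}\subseteq T_n\pm2^{-n}$ for all $n$.*

**Proof:** We first treat one system, and allow many simple attributes. Write persons as binary words, with 0 for **Mother** and 1 for **Father**. Fix distinct words $s_1,\dots,s_d$ of a common length $h\ge1$. Their concatenations serve as the nodes of the tree. Give all the slots of the system distinct indices, and make the graphs of the modes disjoint. Each person $u$ has the following attributes.

- $\mathrm{Letter}(u)$ copies $\mathrm{Letter}(u0)$. A letter names a mode, and an outgoing edge for every graph state. The mode of $u$ is the one named by $\mathrm{Letter}(u11)$.
- For each slot $k$ and graph state $z$, there is a sampler $S_{k,z}(u)\in\{0,1\}^\ell$. Suppose $\mathrm{Letter}(u1)$ names the edge $z\to z'$, with label $w$. The sampler takes $w$ with probability $\frac14$, copies $S_{k,z'}(u0)$ with probability $\frac14$, and takes 0 otherwise. When slot $k$ refers to node $v$, it reads its coordinate of $S_{k,z}(v1)$, where $z$ is the start state of the mode of $v$.
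- $X(u)$ is a random corner of $\mathcal B$, with independently drawn coordinates. Its conditional mean is the update expression of the mode of $u$, evaluated at the $X(us_i)$ and the slot readings.
- $\mathrm{Out}(u)$ is a bit whose conditional mean is given in the same way by the output expression.

Fix a boundary of order $N>hn$. All letters are then determined. The letters of the persons $v10^i1$, $i\ge0$, give node $v$ a mode and an infinite path, and hence a parameter. The mean of any reading at $v$ is within $4^{-(N-|v|-1)}$ of the corresponding coordinate of this parameter.

The states and readings used at a node depend on disjoint sets of random draws. Since expressions are separately affine, the means of the $X(v)$ obey the update expressions, evaluated at the mean readings. Compare this with the play of height $n$ that has the same modes and parameters, and whose leaf states are the means of the $X(v)$. Expressions are Lipschitz on their domains. The output of this play and the mean of Out therefore differ by at most $C^n4^{-(N-hn-1)}$, for a constant $C$. Taking $N=cn$ with $c$ large proves the second inclusion.

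Conversely, take a play of height $n$. The persons $v10^i1$ are distinct for distinct pairs $(v,i)$, and all lie on different maternal lines. We can therefore choose letters that encode the play. Run the samplers along their infinite paths, where they stop almost surely. Draw the leaf corners independently with the prescribed means, and draw the other nodes from their CPFs. The mean of Out is now exactly the output of the play. Conditioning on the variables at depth at least $n$ shows that it is an average over boundaries of order $n$. Hence $T_n\subseteq I_n$.

For two systems, use disjoint attributes, and let one more maternally copied bit select which Out is reported. Finally, let $g$ bound the number of generations spanned by a parent chain. Let **Gene** of $u$ list all attributes of the persons $us$ with $|s|\le g$. The entries of $u$ are drawn from their CPFs, and the others are copied from the parents' genes. **Phenotype** displays the reported bit. Fixing the genes at depth $n$ amounts to fixing the old attributes at depths $n,\dots,n+g$ arbitrarily, so the bounds are unchanged. ■

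## 5 Realizing a Profile

The main step is to realize a single sequence of upper bounds.

**Theorem 5.1:** *Let $a_1\ge a_2\ge\cdots$ be rationals in $(0,1)$, with $a_n$ computable in space polynomial in $n$. There are a tree system, with output expression bounded by 41 in absolute value, and a polynomial $p$, such that the largest output $U_n$ at height $n$ satisfies*
$$a_n\le U_n\quad\text{and}\quad U_{p(n)}\le a_n+2^{-n}.$$

The player will claim a number digit by digit, and must defend the claim against each $a_n$ in turn. Every node announces a machine configuration, and inconsistent announcements incur a squared penalty. Comparing encoded words in this way is a classical device for probabilistic automata (Paz 1971; Blondel & Canterini 2003).

The difficulty is that a lie deep in the tree incurs an exponentially small penalty, but may bring a constant gain. Penalties must be amplified. Yet the player also controls the leaves and can inject *negative* penalties, which an amplifier would magnify too. Section 5.3 deals with this problem.

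### 5.1 Gates

A *gate* is a rational polynomial that is affine and nondecreasing in each argument on its domain. A bar denotes an average. We write $R(y)$, for scalar $y$, when all arguments equal $y$. The first gate below is a restoring device in the style of (von Neumann 1956).

**Lemma 5.2:** *The following gates exist.*

1. *$R:[-17,17]^m\to[-2,\frac14]$, for some $m$, with $R(0)=0$, $R(-1)\le-\frac32$, and $R(y)\le y/4$ for $y\ge0$.*
2. *For each rational $\gamma>0$, a gate $A:[-1,1]^k\to[-1,1]$, for some $k$, with $A(0)=0$ and $A(z)\ge\min(\gamma\bar z,\frac14)$ for $z\ge0$.*
3. *$G:[-1,1]^3\to[-\frac78,\frac78]$, with $G(0)=0$, $G(z)\ge\min(\bar z,\frac12)$ for $z\ge0$, and $G(-w)\ge-w+w^2/8$ for $0\le w\le1$.*

**Proof:** (1) Let $Y_i=\pm17$ be independent with means $y_i$. Put $f(y)=\Pr(\bar Y>-\frac12)$ and $R=2(f-f(0))$. As $m$ grows, $f(0)\to1$ and $f(-1)\to0$. The derivative of $f$ along the diagonal is $m/34$ times the probability that $Y_1$ decides the event. This requires $\sum_{i>1}Y_i\le17-m/2$. By Hoeffding's inequality, the derivative tends to 0 uniformly for $y\ge0$. Any large $m$ will do.

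(2) Let $Y_i=\pm1$ be independent with means $z_i$. Let $A(z)$ be the expectation of $2\gamma\bar Y$ clipped to $[-1,1]$. By symmetry, $A(0)=0$. Suppose $z\ge0$ and $\gamma\bar z\le\frac14$. For large $k$, Chebyshev's inequality shows that, with probability at least $\frac12$, neither value of $Y_i$ causes clipping. Thus $\partial A/\partial z_i\ge\gamma/k$, and integrating from 0 gives $A(z)\ge\gamma\bar z$. For larger $\bar z$, scale $z$ down and use monotonicity.

(3) Put $q=(z_1z_2+z_1z_3+z_2z_3)/3$ and
$$G(z)=\bar z+q/8-z_1z_2z_3/4.$$
Then $3\,\partial G/\partial z_1=1+(z_2+z_3)/8-3z_2z_3/4\ge0$. The range and the last inequality follow by evaluating on the diagonal. For $z\ge0$, the AM–GM inequality gives $z_1z_2z_3\le\bar zq$, so $G(z)\ge\bar z$ when $\bar z\le\frac12$. For larger $\bar z$, scale down again. ■

For a digit $e\in\{0,\dots,19\}$, define a gate with $d_0=2m+1$ arguments by
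$$g_e(y_0,\mathbf y,\mathbf y')=(e+y_0)/20+R(\mathbf y)+R(\mathbf y').$$
It maps $[-17,17]^{d_0}$ into $[-5,5]$. Since it is separately affine, its partial derivatives lie in $[0,1]$.

### 5.2 A Game

We use configurations of a one-tape alternating Turing machine, written as words with the state attached to the scanned cell. A *move* from a configuration has the form $(e;c_0,c_1,c_2)$, with a digit and three successors.

A *chooser* configuration holds finitely many base-20 digits of a number $r\in[0,1)$. The initial configuration $c_*$ holds none. For each digit $e$ there is a move that appends $e$. Its successor $c_0$ is the new chooser, and $c_1=c_2$ starts a *checker* on the new number.

A checker runs through $n=1,2,\dots$. For each $n$ it branches universally, continuing on one branch and testing $r\le a_n$ on the other. Polynomial space equals alternating polynomial time (Chandra, Kozen, & Stockmeyer 1981), so the test takes time polynomial in $n$ and the length of $r$.

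Let $\top$ be a fixed accepting checker configuration of length one. An existential step to $c'$ is the move $(0;\top,c',c')$, and a universal step to $c'$ and $c''$ is the move $(0;\top,c',c'')$. An accepting configuration $c$ has the move $(0;\top,c,c)$. A rejecting configuration has no move.

Configurations reached from $c_*$ in $j-1$ moves have length at most $j$. For each $e$, the quadruples $(c,c_0,c_1,c_2)$ that form a move, written on parallel tracks, make up a regular language. Checkers have two properties.

- **(C1)** If $r\le a_n$, moves can be chosen so that every configuration reached within $n$ moves has a move.
- **(C2)** If $r>a_n$ and $r$ has at most $n$ digits, then however moves are chosen, some branch rejects within $p_0(n)$ moves, where $p_0$ is a fixed polynomial.

For a horizon $M$, put $V_M(c)=5$. For $j<M$, let $V_j(c)$ be the maximum of $-1$ and of
$$g_e\big(V_{j+1}(c_0),V_{j+1}(c_1),V_{j+1}(c_2)\big)$$
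over all moves from $c$. Here each of the last two arguments is repeated $m$ times. All values lie in $[-1,5]$.

**Lemma 5.3:** *For some $M$ polynomial in $n$, $V_1(c_*)\le a_n+2^{-n}$.*

**Proof:** For $y\ge0$ we have $g_0(y,y,y)\le3y/4$. Checker configurations therefore satisfy $V_j\le5(3/4)^{M-j}$. If $c_1$ or $c_2$ has value $-1$, a checker move is worth at most $\frac14-\frac32+\frac14=-1$. Take $M>n+1+p_0(n)$. By (C2), a checker started within the first $n$ moves on a number exceeding $a_n$ has value $-1$.

Put $\tau=\frac52(3/4)^{M-n-1}$, $E_{n+1}=5$ and $E_j=E_{j+1}/20+\tau$. We claim that, for $j\le n+1$, a chooser holding $r\le a_n$ with $j-1$ digits has
$$V_j\le20^{j-1}(a_n-r)+E_j.$$
This is clear for $j=n+1$. For $j\le n$, a digit $e$ leads to $r'=r+e\,20^{-j}$. If $r'>a_n$, the move is worth at most $24/20-3<0$. Otherwise, by backward induction, it is worth at most
$$\frac{e+20^j(a_n-r')+E_{j+1}}{20}+\tau=20^{j-1}(a_n-r)+E_j.$$
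This proves the claim. Finally, $E_1\le5\cdot20^{-n}+2\tau\le2^{-n}$ for a suitable polynomial $M$. ■

### 5.3 A Slow Amplifier

We amplify penalties by only $1+\eta$ per level. The quadratic term of $G$ then wears negative penalties down to size about $8\eta$. A clock makes the amplifier run for many more than $1/\eta$ levels before it is reset. The clock is spread over several tracks, so that its readings stay far apart. Falsifying the time then costs more than any negative penalty that could be gained by doing so.

**The clock.** A *clock value* consists of a *size* $b\ge b_0$ and a counter of $7b$ bits. We choose $b_0$ below. List the clock values by size and then by counter, and call their positions in the list *times* $1,2,\dots$. A value is a *tick* if its lowest $6b$ bits are all 1.

The ticks cut time into *stages*, each ending with a tick. There are $2^b$ stages of size $b$, each of length $64^b$. The size $b_j$ of stage $j\ge1$ satisfies
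$$j<2^{b_j+1},\qquad 2^{b_j}\le\max(2^{b_0},2j),\qquad b_{j+1}\le b_j+1.\tag{1}$$

Write the counter in seven blocks of $b$ bits, on seven tracks. An eighth *marker* track has a single 1, at position $b+1$. The successor relation is regular, both for ticks and for non-ticks. An automaton guesses the carries between blocks and checks them, and on overflow it checks that the marker moves one place.

**Labels and rules.** A *label* consists of a clock value and a configuration, whose letters are coded by nonzero bit vectors. It occupies $\lambda$ tracks, where $\lambda$ does not depend on $b_0$. A *rule* lists a node's *own* label and the labels it *expects* of its children. The expected clock is always the successor of the node's own clock.

- In mode *idle*, the own clock is not a tick. Three children are expected to have the node's own configuration.
- In mode $e\in\{0,\dots,19\}$, the own clock is a tick, and the rule describes a move $(e;c_0,c_1,c_2)$ from the own configuration. One child is expected to have $c_0$, the next $m$ to have $c_1$, and the next $m$ to have $c_2$.

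Any further children are ignored. The rules of each mode form a regular language, and its parameter set is the closure of their values.

Taking the closure adds limit labels, which may have an all-zero marker track or an unending configuration. However, clock values and finite configurations are determined by finite prefixes of their codes. So if a parameter's own clock is a clock value, its mode and expected clocks are as prescribed above. If its own configuration is also finite, the parameter is an actual rule.

Put $\sigma=1/(16\lambda)$. The *gain* of a label is $\sigma\rho^2/36$, where $\rho$ is the value of its marker track. Write $\eta(v)$ for the gain of the own label of node $v$. In stage $j$, the prescribed gain is
$$\eta_j=\sigma16^{-b_j-1}/36.$$
In every rule, and hence in every parameter, the expected gains are at most the own gain.

The *mismatch* $D_i$ of child $i$ is $\sigma$ times the squared Euclidean distance between its own label and the label expected of it. Two different clocks, the smaller of size $b$, differ within $b+1$ positions. A configuration of length at most $j$ differs from every other within $j+1$ positions. Both statements include limit labels, so we obtain:

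- **(D1)** If the two clocks differ, $D_i$ is at least 16 times the larger of the two gains.
- **(D2)** If the configurations differ and the expected one has length at most $j$, then $D_i\ge\sigma16^{-j}/36$.

**States.** A state is a triple $(O,Z,P)\in[-5,5]\times[-\frac{15}{16},\frac{15}{16}]^2$. Intuitively, $O$ carries the value of the game, $P$ collects the penalties of the current stage, and $Z$ amplifies those of the next stage down. Write $\hat Z_i=Z_i+D_i$ and $\hat P_i=P_i+D_i$. The updates at a node $v$ are as follows.

| Mode | $O_v$ | $Z_v$ | $P_v$ |
|---|---|---|---|
| idle | $\mathrm{avg}_i\,O_i$ | $(1+\eta(v))\,G(\hat Z)$ | $G(\hat P)$ |
| $e$ | $g_e\big((O_i-12\hat Z_i)_i\big)$ | $\frac12\,\mathrm{avg}_i\,\hat P_i$ | $0$ |

Use fresh slots for each factor of each square. For arbitrary slot values, $|D_i|\le\frac1{16}$ and $0\le\eta(v)\le\frac1{16}$. All gate arguments therefore lie in their domains. Since $\frac{17}{16}\cdot\frac78<\frac{15}{16}$, the updates satisfy Definition 4.1.

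Put $\delta_j=16^{-j}\eta_j$ and $\gamma_j=6/\delta_j\ge12$. Choose $b_0$ so large that, for all $j$,
$$12(1+\eta_j)^{64^{b_j}-1}\ge2d_0\gamma_{j+1}.\tag{2}$$
This is possible because the logarithm of the left side is $\Omega(4^{b_j})$, while by (1) that of the right side is $O(2^{b_j})$. The implied constants do not depend on $b_0$.

Finally, take the gate $A$ for $\gamma=\gamma_1$. The root expects each of its $k$ children to have the first clock value and configuration $c_*$. Its output is
$$H=\mathrm{avg}_i\,(O_i-12\hat Z_i)-24A(\hat P).$$
We have $|H|\le17+24=41$.

### 5.4 Why Cheating Does Not Pay

We begin by bounding negative penalties at all nodes, honest or not. Put $\epsilon_0=\frac{15}{16}$ and $\epsilon_{h+1}=\epsilon_h-\epsilon_h^2/8$. Then $1/\epsilon_{h+1}\ge1/\epsilon_h+\frac18$, so $\epsilon_h\le8/h$.

**Lemma 5.4:** *In any play, a non-root node $v$ at distance $h$ from the leaves satisfies $Z_v,P_v\ge-8\eta(v)-\epsilon_h$.*

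**Proof:** The case $h=0$ is immediate. For $h>0$, put $w=8\eta(v)+\epsilon_{h-1}\le1$. Every child $i$ has $\hat Z_i,\hat P_i\ge-w$. If $\eta(i)\le\eta(v)$, this follows from induction and $D_i\ge0$. Otherwise the child does not have the expected clock, and it follows from induction and (D1).

In mode $e$, both $Z_v$ and $P_v$ are at least $-w/2$, which suffices. In mode idle, Lemma 5.2 shows that $-Z_v$ and $-P_v$ are at most
$$(1+\eta(v))\Big(w-\frac{w^2}8\Big)\le w+w\Big(\eta(v)-\frac w8\Big)=w-\frac{w\epsilon_{h-1}}8\le8\eta(v)+\epsilon_h.\qquad ■$$

Now fix a horizon $M$. Let $t_*$ be the last time of stage $M+1$, and consider any play of height
$$N=t_*+1+\lceil2/\eta_{M+2}\rceil.$$
By (1), $N=O(M^7)$. A node at depth $t$ *belongs* to the stage containing time $t$. It is *punctual* if its own clock shows time $t$. We count the root as punctual.

**Lemma 5.5:** *Punctual nodes in stages $1,\dots,M$ have $Z,P\ge0$. If $i$ is a child of a punctual node and belongs to a stage $j\le M$, then $\hat Z_i,\hat P_i\ge0$. If, in addition, its expected configuration has length at most $j$ and its own label is not the expected one, then $\hat P_i\ge\delta_j$.*

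**Proof:** Let $i$ be a non-punctual child of a punctual node, at depth at most $t_*+1$ and in stage $j$. Its distance $h$ from the leaves satisfies $\epsilon_h\le4\eta_{M+2}\le4\eta_j$. By (D1), $D_i\ge8\eta(i)+8\eta_j$. Lemma 5.4 then gives
$$\hat Z_i,\hat P_i\ge4\eta_j.\tag{3}$$

A punctual node at a tick has $P=0$. Working backward through each stage with (3), we get $P\ge0$ at all punctual nodes in stages up to $M+1$. It follows that $Z\ge0$ at punctual ticks in stages up to $M$. Working backward again gives $Z\ge0$ at all punctual nodes in those stages. Together with (3), this proves the first two claims.

The last claim follows from (3) if $i$ is not punctual. If it is punctual, the claim follows from $P_i\ge0$ and (D2). ■

We can now show that whatever the player gains over the value of the game is covered by penalties. If time $t$ lies in stage $j$, and that stage begins at time $t_j$, put $\alpha_t=12(1+\eta_j)^{t-t_j}$.

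**Lemma 5.6:** *Let $v$ be punctual, at depth $t$ in a stage $j\le M$, with own configuration $c$ of length at most $j$. Then*
$$O_v\le V_j(c)+\alpha_tZ_v+\gamma_jP_v.\tag{4}$$

**Proof:** For $j=M$, this follows from $V_M=5$ and Lemma 5.5. For $j<M$, we use backward induction on $t$. The parameter of $v$ is an actual rule. A child $i$, in stage $j'$ and with expected configuration $c'$, satisfies
$$O_i\le V_{j'}(c')+\alpha_{t+1}\hat Z_i+\gamma_{j'}\hat P_i.\tag{5}$$
If the child has the expected label, this is the induction hypothesis. Otherwise, Lemma 5.5 makes the right side at least $-1+6=5$.

Suppose $v$ is idle. Let $z$ and $z'$ be the averages of the nonnegative numbers $\hat Z_i$ and $\hat P_i$, respectively. If either average is at least $\frac12$, then $Z_v$ or $P_v$ is at least $\frac12$, and the right side of (4) is at least 5. Otherwise $Z_v\ge(1+\eta_j)z$ and $P_v\ge z'$. Averaging (5), and using $\alpha_{t+1}=(1+\eta_j)\alpha_t$, gives (4).

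Suppose $v$ has mode $e$. Its children begin stage $j+1$, so $\alpha_{t+1}=12$. By (5), the $i$-th argument of $g_e$ exceeds the corresponding game value by at most $\gamma_{j+1}\hat P_i$. The partial derivatives of $g_e$ lie in $[0,1]$, so
$$O_v\le V_j(c)+\gamma_{j+1}\sum_i\hat P_i=V_j(c)+2d_0\gamma_{j+1}Z_v.$$
Since $t$ ends stage $j$, inequality (2) says that $\alpha_t\ge2d_0\gamma_{j+1}$. This gives (4). ■

**Proof of Theorem 5.1:** Inequality (5) also holds for the children of the root, by the same argument. Let $z'$ be the average of their $\hat P_i$. Then
$$H\le\min\big(V_1(c_*)+\gamma_1z',\,5\big)-\min\big(24\gamma_1z',\,6\big)\le V_1(c_*).$$
With $M$ as in Lemma 5.3, we get $U_N\le a_n+2^{-n}$ for an $N$ bounded by a polynomial in $n$. The sequence $U$ is nonincreasing, because a play can be truncated. This proves the upper bound.

For the lower bound, expand $a_n=\sum_ie_i20^{-i}$. Give every node that is not ignored an actual rule with the expected own label. Choosers select the digits $e_i$. Every truncation of $a_n$ is at most $a_n$, so checkers can move as in (C1).

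At the leaves, put $Z=P=0$. Put $O=0$ for checkers, and $O=\sum_{i\ge j}e_i20^{j-1-i}$ for a chooser in stage $j$. All mismatches vanish, and the updates preserve these formulas. The output is exactly $a_n$. ■

**Proof of Theorem 2.4(b):** Write $J_n=[l_n,u_n]$, with limit $[l,u]$ and $l<u$. If $u=1$, take a system with constant output 1. Otherwise, choose rationals $\beta$ and $\omega>0$ with
$$\beta<u<\beta+\omega,\qquad[\beta-41\omega,\ \beta+41\omega]\subseteq[l,1].$$
For large $n_0$, the numbers $a_n=(u_{n+n_0}-\beta)/\omega$ lie in $(0,1)$. Apply Theorem 5.1 to them, and replace $H$ by $\beta+\omega H$. All outputs now lie in $[l,1]$. The largest is at least $u_{n+n_0}$ at height $n$, and at most $u_n+2^{-n}$ at height $p(n)$.

Reflecting in $\frac12$ gives a second system, with outputs in $[0,u]$, that does the same for the lower endpoints. With common $n_0$ and $p$, the two systems satisfy $J_{n+n_0}\subseteq T_n$ and $T_{p(n)}\subseteq J_n\pm2^{-n}$. We may assume $p(n)\ge n$. Lemma 4.2 then gives $J_{n+n_0}\subseteq I_n$ and $I_{c\,p(n+1)}\subseteq J_n\pm2^{-n}$. ■

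## 6 Consequences for Anytime Inference

We first consider the convergence theorem. A real is *upper semicomputable* if it is the infimum of a computable sequence of rationals, and *lower semicomputable* if it is the supremum of one.

**Corollary 6.1:** *Let $0\le l<u\le1$. The interval $[l,u]$ is the limit of the bounds of some KB if and only if $l$ is lower semicomputable and $u$ is upper semicomputable. A pedigree KB suffices.*

**Proof:** Necessity follows from Theorem 2.4(a). For sufficiency, run both enumerations for $n$ steps, and let $J_n$ be the best subinterval of $[0,1]$ found so far. Apply Theorem 2.4(b). ■

In particular, there is a fixed pedigree KB for which no algorithm, given $\epsilon$, can find an order at which the bounds are within $\epsilon$ of their limit. Convergence can also be arbitrarily slow when the limit is simple.

**Corollary 6.2:** *For every computable increasing $f$, there is a pedigree KB with $I_\infty=[0,\frac12]$ whose upper bound of order $f(k)$ is at least $\frac12+\frac1k$ for all large $k$.*

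**Proof:** Run a machine that writes $f(k)+k$ in unary for $k=2,3,\dots$. Let $\kappa(n)$ be the index it is working on after $n$ steps, and put $J_n=[0,\frac12+1/\kappa(n)]$. Apply Theorem 2.4(b). For $k>n_0$ we have $\kappa(f(k)+n_0)\le k$, which gives the claim. ■

We now turn to running time. Fix a KB and a query. An algorithm *matches the bounds to accuracy $\epsilon(n)$* if, given $n$, it returns a rational interval $L_n$ with
$$I_\infty\subseteq L_n\subseteq I_n\pm\epsilon(n).$$
It need not compute $I_n$, and it may be designed for this one KB. It only has to be valid and nearly as tight. Let E and ESPACE denote time and space $2^{O(j)}$ on inputs of length $j$.

**Theorem 6.3:**

*(a) The bounds of every fixed KB and query can be matched to accuracy $2^{-n}$ in time polynomial in $n$ if and only if E = ESPACE.*

*(b) They can be matched to accuracy $1/n$ in time polynomial in $n$ if and only if every unary language in ESPACE is in E.*

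*Both equivalences also hold for pedigree KBs alone.*

**Proof:** By converting between unary and binary notation, E = ESPACE holds exactly when every unary language in PSPACE is in P (Book 1974).

For necessity, we store a language in the digits of one number, as in (Aharonov & Irani 2022). Given a unary language $S$, put
$$u_n=\frac12+\sum_{1\le j\le n,\ 1^j\in S}4^{-j}+\frac{4^{-n}}3.$$
These numbers are nonincreasing, with a limit $u\ge u_n-4^{-n}/3$. For any $x\in[u,u+4^{-j}/2]$, the last base-4 digit of $\lfloor4^j(x-\frac12)\rfloor$ tells us whether $1^j\in S$.

If $S$ is in PSPACE, apply Theorem 2.4(b) to $J_n=[0,u_n]$. Take $n=2j+3$ and run the matching algorithm at order $\max(n,p(n))$. Its upper endpoint is a suitable $x$, so $S$ is in P. If $S$ is in ESPACE, then $J_n=[0,u_{\lfloor\log_2n\rfloor}]$ is a PSPACE profile. The same argument with $n=2^{2j+3}$ needs only accuracy $1/n$, and puts $S$ in E.

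For sufficiency, take $J$ from Section 3. Its endpoints have $O(n)$ bits. Using a pairing function, we can list these bits in a unary PSPACE language. If that language is in P, then $J_n$ is computable in polynomial time. This proves (a).

For (b), let $j$ range over the powers of two, and round $J_{2^j}$ outward to multiples of $2^{-j}$. Store its $2j+2$ bits in a unary language, at lengths in $[4j,8j)$. This language is in ESPACE. If it is in E, then given $n$ we can recover, in polynomial time, the interval for the least power of two $j$ with $2^j\ge2n$. That interval contains $I_\infty$ and lies in $I_n\pm1/n$. ■

Theorem 6.3 does not affect the linear operation count of **ISVE** for point estimates, or for looser intervals obtained by propagation. It shows that, unless E = ESPACE, there is a fixed pedigree KB on which no polynomial-time method keeps within $2^{-n}$ of the true bounds. Under the corresponding assumption in part (b), the same holds for a tolerance of $1/n$. The approximation scheme for credal networks then has no analogue that is polynomial in the number of generations.

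## 7 Conclusions and Future Work

We have characterized the anytime behavior of recursive probability models whose limiting answer is an interval of positive length. Looking back $n$ generations in a fixed pedigree is as powerful, up to polynomials, as computing with $n$ cells of memory. This determines the possible limits, rules out a general rate of convergence, and identifies the exact complexity assumption behind fast, tight bounds.

Our construction uses zero probabilities, and its KBs have many models. Which profiles arise when all CPFs are strictly positive? Which arise when the bounds shrink to a point? It would also be useful to know how large the range of **Gene** must be before these effects appear.
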